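# Asymptotically Exact Robust Utility and Risk Models from Partitioned Statistics in Large Factor Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust portfolio models with partitioned statistics cut the range of each asset return into intervals and use the first two moments of the resulting pieces. These moments describe the assets only two at a time, and tractable models relax even this information. We show that in a broad class of large markets nothing is lost in the limit.

Suppose the statistics are exactly those of a factor copula with sub-Gaussian factors, independent residuals with uniformly bounded exponential moments of each order, and loading directions that accumulate on an open set. The marginals need only be uniformly square integrable. As the numbers of assets and of quantile intervals grow, a semidefinite program of polynomial size recovers the expected utility of all diversified portfolios of bounded leverage, for every piecewise-linear concave utility. The program is not told the factor structure. Moreover, all distributions consistent with the statistics give such a portfolio asymptotically the same return distribution.

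We give error rates for bounded factors under further conditions on the residuals. Exactness can fail for the second order cone bound of Natarajan, Sim and Uichanco, however fine the partition. It can fail for every bound based on pairs when residuals have exponential tails.

## 1 Introduction

An investor who trusts only a few statistics of asset returns can evaluate a portfolio by its lowest expected utility over the distributions that match them. With mean and covariance information this is a univariate moment problem (see Popescu [17]). For piecewise-linear concave utilities, the optimal portfolio solves a second order cone program (see Natarajan, Sim and Uichanco [10]). Such a model cannot distinguish a portfolio exposed to crashes from one exposed to rallies.

To capture asymmetry, [10] introduced *partitioned statistics*, the means and covariances of the positive and negative parts of the returns. A lower bound was obtained there by convolving a mean-covariance bound with a mean-support bound. Finer partitions and more general liftings followed (see Goh and Sim [7], Wiesemann, Kuhn and Sim [20]), as did semidefinite relaxations (see Natarajan, Teo and Zheng [12], Natarajan, Sim and Uichanco [11]). The convolution bound is at least the mean-covariance bound, and it performed best in the experiments of [10]. This leaves the question of how much of the true expected utility a tractable model of this kind can recover.

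There are two reasons to expect a permanent loss. First, even the finest partition reveals only the bivariate marginals, which in general do not determine the risk of a sum (see Frey and McNeil [6], Embrechts and Puccetti [5], and the recent study [22]). Second, deciding whether pairwise data are consistent is NP-hard (see Pitowsky [16]). Tractable models therefore use only an acyclic family of marginals (see Doan, Li and Natarajan [3]), or admit solutions that correspond to no distribution.

Evidence in the other direction comes from probability and statistics. Kotlarski [9] and Vandermeulen and Scott [19] identify latent variable models from pairs, within a prescribed class of models. Closest to our work, Zheng and Zhou [21] proved the conjecture of Newman [13] that an infinite exchangeable sequence with one jointly normal pair is a Gaussian process. Other pair distributions are studied in Newman [14]. From [21] we take the idea of combining pointwise domination with positive definiteness through Hardy's uncertainty principle [8]. Their argument also uses de Finetti's theorem and Cramér's theorem. Neither is available here: the market is finite and heterogeneous, the data are not normal, and a solution of the relaxation need not be a distribution.

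We show that both losses vanish in factor markets with light-tailed residuals. Throughout, the statistics are known exactly and the utility is piecewise-linear and concave. The results are as follows.

1. In Section 2, we bound the error of a semidefinite model that uses only partitioned statistics. The factors must be sub-Gaussian, and some of the assets must have well spread loadings and independent residuals with all exponential moments. For factor copulas of this type with uniformly square integrable marginals, the model is asymptotically exact on diversified portfolios of bounded leverage. For bounded factors we give an inverse polylogarithmic rate when the residuals are sub-Gaussian. For payoffs driven by one well represented factor direction, the rate is polynomial when the residual densities are Lipschitz and bounded below on an interval.

2. In Section 3, we carry these bounds over to optimized certainty equivalents. In the same large markets, the whole return distribution of a diversified portfolio is determined in the limit. The robust portfolio is then asymptotically optimal under every distribution in the ambiguity set at once.

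3. In Section 4, we show by examples that the convolution bound can keep a fixed gap, that normal residuals do not allow a polynomial rate, and that exponential tails can destroy exactness.

## 2 Expected Utility under Partitioned Statistics

Let $\tilde z=(\tilde z_1,\dots,\tilde z_n)$ be square integrable returns under a probability measure $\mathbb P_0$ with expectation $\mathrm E_0$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P_0)$, and $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. A payoff has the form $\tilde x=c+y'\tilde z$, where $c$ is the risk-free part. The utility is
$$u(x)=\min_{1\le k\le K}\{a_kx+b_k\},\qquad a_1>\dots>a_K,$$
and each piece is active on some interval.

### 2.1 A Semidefinite Bound

For asset $i$ choose knots $t_{i1}<\dots<t_{im_i}$. Let $\chi_{ij}$ be the hat function that equals one at $t_{ij}$ and zero at the other knots, is linear between knots, and is constant beyond the extreme knots. Collect the nonnegative variables
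$$(t_{i1}-\tilde z_i)^+,\quad \chi_{i1}(\tilde z_i),\ \dots,\ \chi_{im_i}(\tilde z_i),\quad(\tilde z_i-t_{im_i})^+,\qquad i=1,\dots,n,$$
in a vector $\tilde v$. There are a vector $p_0\ge0$ and a linear map $p(\cdot)$ such that $p_0'\tilde v=1$ and $p(y)'\tilde v=y'\tilde z$ identically.

The partitioned statistics are the entries of $M=\mathrm E_0(\tilde v\tilde v')$. A single knot at zero gives the statistics of [10]. Let $\mathbb F$ be the family of all distributions of $\tilde z$ with this matrix $M$. The worst-case expected utility is
$$\hat u(\tilde x)=\inf_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\,u(\tilde x).$$

**Definition 2.1.** *The knots have resolution $\eta$ if, for every asset, each open interval into which they divide $\mathbb R$ has $\mathbb P_0$-probability at most $\eta$.*

Knots at the quantiles of levels $j/m$, $0<j<m$, have resolution $1/m$ for any marginal distribution.

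We consider two tractable lower bounds. For $l=1,2$, let $\pi_l(p^l,b^l)$ be the infimum of $\mathrm E\min_k\{a_k(p^l)'\tilde w+b^l_k\}$ over random vectors $\tilde w$ with the mean of $\tilde v$. For $l=1$ we require $\tilde w$ to have the covariance of $\tilde v$, and for $l=2$ we require $\tilde w\ge0$. The convolution bound of [10], written for general knots, is
$$\hat u_C(\tilde x)=\sup\{\pi_1(p^1,b^1)+\pi_2(p^2,b^2):\ p^1+p^2=p(y),\ b^1+b^2=ca+b\}.$$

The second bound is a doubly nonnegative relaxation of the kind used in [11, 12]. With $\ell_k=(a_kc+b_k)p_0+a_kp(y)$, put
$$\hat u_S(\tilde x)=\min\Big\{\sum_{k}p_0'M_k\ell_k:\ \sum_kM_k=M,\ M_k\succeq0,\ M_k\ge0\Big\},\tag{2.1}$$
where the matrices are symmetric and $\ge$ is entrywise.

**Proposition 1.** *For every payoff, $\hat u_C(\tilde x)\le\hat u_S(\tilde x)\le\hat u(\tilde x)\le\mathrm E_0u(\tilde x)$. Also,*
$$\hat u_S(\tilde x)=\sup_{S,N_k}\Big\{\operatorname{tr}(SM):\ \tfrac12(p_0\ell_k'+\ell_kp_0')-S-N_k\succeq0,\ N_k\ge0\ \ \forall k\Big\}.\tag{2.2}$$

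*Proof.* In Appendix A.

The constraints of (2.2) are affine in $(c,y)$. Maximizing $\hat u_S$ over a semidefinite representable set of portfolios is thus one semidefinite program. Its size is polynomial in $n$, $K$, the number of knots and the description of that set.

### 2.2 Factors and Light-Tailed Residuals

Fix a number of factors $d$, a radius $\alpha\in(0,1]$ and a nondecreasing function $\Psi:[0,\infty)\to[1,\infty)$. Under $\mathbb P_0$, let $\tilde f\in\mathbb R^d$ be an unobserved factor with
$$\mathrm E_0e^{\xi'\tilde f}\le e^{|\xi|^2/2}\qquad\forall\xi\in\mathbb R^d.\tag{2.3}$$
After centering and scaling, this covers every sub-Gaussian factor, and in particular every bounded one, however skewed. We consider returns of the form
$$\tilde z_i=h_i(\beta_i'\tilde f+\tilde\epsilon_i),\qquad|\beta_i|=1,\qquad \mathrm E_0e^{s|\tilde\epsilon_i|}\le\Psi(s)\quad\forall s\ge0,\tag{2.4}$$
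with $h_i$ strictly increasing.

Affine $h_i$ give linear factor models. General $h_i$ give factor copulas (see Oh and Patton [15]), including Gaussian ones. The tail conditions concern the latent variables, so the returns themselves may be heavy-tailed.

**Definition 2.2.** *Let $0<\delta\le1/2$. A $\delta$-group in the unit direction $\theta$ is a set $I$ of at least $\delta^{-2}$ assets of the form (2.4), with $|\beta_i-\theta|\le\delta$, such that $\tilde f$ and the $\tilde\epsilon_i$, $i\in I$, are independent. The market is $\delta$-anchored if, for some unit vector $\theta_0$, there is a $\delta$-group in every direction of the cap*
$$\Theta=\{\theta:\ |\theta|=1,\ |\theta-\theta_0|\le\alpha\}.$$

Groups may overlap, and for $d=1$ one group suffices. No structure is assumed for the assets outside the groups. Our main result follows.

**Theorem 2.1.** *There is a function $\omega$, depending only on $d,\alpha,\Psi$, with $\omega(\delta)\to0$ as $\delta\to0$ and with the following property. Suppose (2.3) holds, the market is $\delta$-anchored, and the knots have resolution $\delta^4$. Then for every payoff $\tilde x$ and every Lipschitz function $g:\mathbb R^d\to\mathbb R$,*
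$$0\le\mathrm E_0u(\tilde x)-\hat u_S(\tilde x)\le2(a_1-a_K)\Big(\omega(\delta)\operatorname{Lip}(g)+\|\tilde x-g(\tilde f)\|\Big).\tag{2.5}$$
*If also $|\tilde f|\le1$ and $\Psi(s)=e^{\Lambda(1+s^2)}$, then (2.5) holds with*
$$\omega(\delta)=C\,(\log(1/\delta))^{-1/(12d+22)},\qquad C=C(d,\alpha,\Lambda).$$

*Proof.* In Appendix A.

In a linear factor model, take $g(\tilde f)$ to be the systematic part of the payoff. The last term of (2.5) is then the idiosyncratic standard deviation, which diversification removes. The bound does not depend on the number of pieces of $u$. The factor model enters only the analysis: it is not an input to (2.1), and the members of $\mathbb F$ need not follow it.

The proof reads each feasible $M_k$ as an operator on $L^2(\mathbb P_0)$. If these operators were multiplications by nonnegative random variables summing to one, the objective would be at least $\mathrm E_0u(\tilde x)$. The entrywise constraints control the operators on real exponentials of the factor. The semidefinite constraints control them on imaginary exponentials. Together these force them to commute approximately with the factor, which turns out to be enough.

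### 2.3 Large Markets

**Definition 2.3.** *A large factor market is an infinite sequence of returns of the form (2.4), with a factor satisfying (2.3), such that:*

1. *$\tilde f,\tilde\epsilon_1,\tilde\epsilon_2,\dots$ are independent;*
2. *the variables $\tilde z_i^2$ are uniformly integrable;*
3. *every point of some cap $\Theta$ is the limit of a subsequence of $(\beta_i)$.*

*Nonempty sets $Y_n$ of pairs $(c,y)\in\mathbb R\times\mathbb R^n$ are diversified if $\sup_{Y_n}|y|_1$ is bounded and $\sup_{Y_n}|y|\to0$.*

The third condition is automatic for one factor. It holds almost surely for loadings drawn independently from a density that is positive on an open subset of the sphere. Long-only portfolios with a unit budget and a vanishing position limit are diversified.

**Theorem 2.2.** *In a large factor market, form $\hat u_S$ from the first $n$ assets with knots of resolution $\eta_n\to0$. If the sets $Y_n$ are diversified, then*
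$$\sup_{(c,y)\in Y_n}\big(\mathrm E_0u(c+y'\tilde z)-\hat u_S(c+y'\tilde z)\big)\longrightarrow0.$$

*Proof.* In Appendix A.

The robust investor thus guarantees, against every distribution in $\mathbb F$, asymptotically the utility obtained by an investor who knows $\mathbb P_0$. The number of quantile knots may grow arbitrarily slowly.

### 2.4 Residuals with Bounded Support

A separate argument, based on the zero entries of $M$, gives a much faster rate for some bounded residuals. Call a residual *$\Lambda$-regular* if it has a density that vanishes outside an interval and, on that interval, is $\Lambda$-Lipschitz with values in $[1/\Lambda,\Lambda]$. Uniform, truncated normal and truncated Student distributions are examples.

**Theorem 2.3.** *Suppose $|\tilde f|\le1$, there is a $\delta$-group in direction $\theta$ with $\Lambda$-regular residuals, and the knots have resolution $\delta^4$. Then for every payoff $\tilde x$ and every monotone Lipschitz function $g:\mathbb R\to\mathbb R$,*
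$$0\le\mathrm E_0u(\tilde x)-\hat u_S(\tilde x)\le2(a_1-a_K)\Big(C\delta\operatorname{Lip}(g)+\|\tilde x-g(\theta'\tilde f)\|\Big),$$
*where $C$ depends only on $\Lambda$.*

*Proof.* In Appendix A.

For example, let $\tilde z_i=\tilde f+\tilde\epsilon_i$ with $|\tilde f|\le1$ and independent $\Lambda$-regular residuals, and use $n^2$ quantile knots per asset. The error for the equally weighted portfolio is $O(n^{-1/2})$, the order of its idiosyncratic risk.

## 3 Consequences for Risk Measures

Suppose $u$ is nondecreasing, $u(0)=0$, and $1$ is a supergradient of $u$ at zero. The optimized certainty equivalent risk (see Ben-Tal and Teboulle [1]) and its semidefinite counterpart are
$$\rho(\tilde x)=\inf_{s\in\mathbb R}\{s-\mathrm E_0u(\tilde x+s)\},\qquad\hat\rho_S(\tilde x)=\inf_{s\in\mathbb R}\{s-\hat u_S(\tilde x+s)\}.$$
The worst-case risk, defined with $\hat u$ as in [10], lies between them. Conditional value-at-risk at tail probability $q$ corresponds to $u(x)=\min\{x/q,0\}$.

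**Proposition 2.** *For such utilities, Theorems 2.1–2.3 remain valid with $\hat\rho_S(\tilde x)-\rho(\tilde x)$ in place of $\mathrm E_0u(\tilde x)-\hat u_S(\tilde x)$.*

*Proof.* In Appendix A.

The ambiguity also vanishes in a sense that does not refer to concave utilities. Let $W_2$ be the quadratic Wasserstein distance, and let $\mathbb F_n$ be the ambiguity set for the first $n$ assets.

**Theorem 3.1.** *Under the assumptions of Theorem 2.2:*

*(a) The distance $W_2$ between the distributions of $c+y'\tilde z$ under $\mathbb P$ and under $\mathbb P_0$ tends to zero, uniformly over $\mathbb P\in\mathbb F_n$ and $(c,y)\in Y_n$.*

*(b) If $(c_n,y_n)\in Y_n$ maximizes $\hat u_S$ to within $o(1)$, then*
$$\sup_{\mathbb P\in\mathbb F_n}\ \sup_{(c,y)\in Y_n}\big(\mathrm E_{\mathbb P}u(c+y'\tilde z)-\mathrm E_{\mathbb P}u(c_n+y_n'\tilde z)\big)\longrightarrow0.$$

*Proof.* In Appendix A.

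## 4 Comparison of the Bounds

In this section $u(x)=\min\{x,0\}$ and $\tilde z_i=\tilde f+\tilde\epsilon_i$, with i.i.d. residuals independent of a scalar factor. Let $\bar z$ be the average of the $n$ returns.

First let $\tilde f$ be uniform on $[-1,1]$ and the residuals standard normal. Then $\mathrm E_0u(\bar z)\to-1/4$. By Theorem 2.2, $\hat u_S(\bar z)\to-1/4$ whenever the resolution tends to zero. The mean-covariance bound of [10] tends to $-1/(2\sqrt3)$.

**Proposition 3.** *For this market there is $\gamma>0$ such that:*

*(a) $\hat u_C(\bar z)\le-1/4-\gamma$ for every $n$ and every choice of knots.*

*(b) For all large $n$, there are a number $c$ and a distribution $\mathbb P$ with the same bivariate marginals as $\mathbb P_0$ such that*
$$\mathrm E_{\mathbb P}u(c+\bar z)\le\mathrm E_0u(c+\bar z)-\gamma(\log n)^{-2}.$$

*Proof.* In Appendix A.

By (a), refining the partition does not make the convolution bound exact. By (b), the rate in Theorem 2.1 can be improved only in its exponent, and this limitation applies to every bound based on pairs. We do not determine the best exponent.

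The tail condition in (2.4) cannot be weakened to a single exponential moment.

**Proposition 4.** *Let $\tilde f=\pm1$ with equal probabilities. Let the residuals have mean zero, finite variance and a density $k$ with $k(x-1)\ge\gamma k(x+1)$ for all $x$ and some $\gamma\in(0,1)$. Then there is a distribution $\mathbb P$ of the infinite sequence of returns, with the same bivariate marginals as $\mathbb P_0$, such that*
$$\lim_n\mathrm E_{\mathbb P}u(\bar z-1)<\lim_n\mathrm E_0u(\bar z-1).$$

*Proof.* In Appendix A.

This covers Laplace, logistic and finite-variance Student residuals.

Some spread of the loadings is also needed. Suppose each asset loads on just one of three factors. Three independent fair signs then give the same bivariate marginals as two such signs and their product, although the sums of the factors have different distributions.

We do not treat estimation error in $M$. The effect of tolerances in dependence constraints on extreme tail risk is studied by De Vecchi, Nendel and Vanduffel [2].

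## A Proofs

We omit tildes, and $\mathrm E$ means $\mathrm E_0$ for variables of the market model.

**Proof of Proposition 1:** Let $\mathbb P\in\mathbb F$, and let $J$ be the first index attaining the minimum in $u(x)$. The matrices $M_k=\mathrm E_{\mathbb P}(vv'1_{\{J=k\}})$ are feasible in (2.1), with objective $\mathrm E_{\mathbb P}u(x)$. Hence $\hat u_S\le\hat u\le\mathrm E_0u$.

Next, let $w\ge0$ be any random vector with $\mathrm Ew=\mathrm Ev$ and $\mathrm Eww'\preceq M$, and let $J$ be any random index. Adding an independent centered normal vector to $w$ gives a vector with the mean and covariance of $v$. Use that vector in $\pi_1$, use $w$ in $\pi_2$, and select piece $J$ in both. This gives
$$\hat u_C(x)\le\mathrm E\big(a_J(c+p(y)'w)+b_J\big).\tag{A.1}$$
Given feasible $M_k$, set $(J,w)=(k,M_kp_0/\lambda_k)$ with probability $\lambda_k=p_0'M_kp_0$. This is allowed, since $M_kp_0p_0'M_k\preceq\lambda_kM_k$ and $Mp_0=\mathrm Ev$. The right side of (A.1) is then the objective of (2.1), so $\hat u_C\le\hat u_S$.

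Finally, (2.2) is the conic dual of the feasible problem (2.1). It is strictly feasible when $S$ is a large negative multiple of the identity, so the values agree. □

Theorem 2.1 needs five lemmas. Write $\langle X,Y\rangle=\mathrm E(XY)$, extended bilinearly to complex variables. Call a self-adjoint operator $A$ on real $L^2(\mathbb P_0)$ *admissible* if $0\preceq A\preceq\mathrm{Id}$ and
$$0\le\langle Av_j,v_l\rangle\le\langle v_j,v_l\rangle\quad\text{for all coordinates }v_j,v_l\text{ of }v.\tag{A.2}$$
We extend $A$ complex linearly.

**Lemma 1.** *Let $X\in L^2$. Suppose $\langle A(X-t)^+,1\rangle\ge-\varepsilon$ and $\langle A(t-X)^+,1\rangle\ge-\varepsilon$ for all real $t$ and all admissible $A$. Then*
$$\mathrm Eu(x)-\hat u_S(x)\le2(a_1-a_K)(\varepsilon+\|x-X\|).$$

*Proof.* Let $(M_k)$ be feasible, and let $V$ be the span of the coordinates of $v$. Since $0\preceq M_k\preceq M$, the formula $\langle A_k(p'v),q'v\rangle=p'M_kq$ defines an operator on $V$. Extend it by zero on $V^\perp$. The $A_k$ sum to the orthogonal projection onto $V$, which fixes $1$. The sum of any subfamily is admissible.

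Let $x_j$ be the kink between pieces $j$ and $j+1$, and put $\Delta_j=a_j-a_{j+1}$. Then
$$a_kx+b_k-u(x)=\sum_{j\ge k}\Delta_j(x-x_j)^++\sum_{j<k}\Delta_j(x_j-x)^+.$$
The objective $\sum_k\langle A_k(a_kx+b_k),1\rangle$ therefore equals
$$\mathrm Eu(x)+\sum_{j=1}^{K-1}\Delta_j\Big(\Big\langle\sum_{k\le j}A_k(x-x_j)^+,1\Big\rangle+\Big\langle\sum_{k>j}A_k(x_j-x)^+,1\Big\rangle\Big).$$
Each inner product is at least $-\varepsilon-\|x-X\|$. □

**Lemma 2.** *Let $z_i=h(X)$ with $h$ strictly increasing, and let the knots have resolution $\eta$. Put $h^-(t)=\sup\{s:h(s)\le t\}$. For $\varphi$ of finite total variation $\operatorname{TV}(\varphi)$, extended to $\pm\infty$ by limits, define*
$$\bar\varphi=\sum_j\varphi(h^-(t_{ij}))\chi_{ij}(z_i).$$
*Then $\|\bar\varphi-\varphi(X)\|\le\sqrt\eta\,\operatorname{TV}(\varphi)$.*

*Proof.* We have $h^-(z_i)=X$, so the error vanishes when $z_i$ is a knot. On each open interval of the partition, it is at most the oscillation of $\varphi\circ h^-$ on the closure of that interval. These oscillations sum to at most $\operatorname{TV}(\varphi)$, and each interval has probability at most $\eta$. □

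For $0\preceq A\preceq\mathrm{Id}$, define the entire function
$$\psi(\xi,\zeta)=\langle Ae^{\xi'f},e^{\zeta'f}\rangle,\qquad\xi,\zeta\in\mathbb C^d.$$
By (2.3) and the Cauchy–Schwarz inequality,
$$|\psi(\xi,\zeta)|\le\exp\big(|\operatorname{Re}\xi|^2+|\operatorname{Re}\zeta|^2\big).\tag{A.3}$$

**Lemma 3.** *Under the assumptions of Theorem 2.1, let $R\ge1$ satisfy $24\,\delta e^{6R^2}\Psi(4R)^2\le1$. Then every admissible $A$ satisfies*
$$|\psi(\xi,\zeta)|\le2\,\mathrm Ee^{(\xi+\zeta)'f}\quad\text{for all }\xi,\zeta\in\{s\theta:\ -R\le s\le R,\ \theta\in\Theta\}.\tag{A.4}$$

*Proof.* Let $\xi=s\theta$, and let $I$ be a $\delta$-group in direction $\theta$. Put $X_i=\beta_i'f+\epsilon_i$ and $G_i=\mathrm Ee^{s\epsilon_i}\ge1/\Psi(R)$. Let $\bar\varphi_i$ be the interpolant from Lemma 2 of $\varphi(t)=\min\{e^{st},1/\delta\}$. Then
$$U_\xi=|I|^{-1}\sum_{i\in I}\bar\varphi_i/G_i$$
is a nonnegative combination of coordinates of $v$. We compare it with $e^{\xi'f}$ in four steps.

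- By Lemma 2, $\|\bar\varphi_i-\varphi(X_i)\|\le\delta$.
- Since $0\le e^{st}-\varphi(t)\le\delta e^{2st}$, we have $\|\varphi(X_i)-e^{sX_i}\|\le\delta e^{4R^2}\Psi(4R)^{1/2}$.
- The variables $e^{sX_i}/G_i-e^{s\beta_i'f}$ are independent and centered given $f$. Their average has norm at most $\delta e^{R^2}\Psi(2R)^{1/2}\Psi(R)$.
- Differentiating along the segment from $\theta$ to $\beta_i$, and using $|t|\le e^t+e^{-t}$, gives $\|e^{s\beta_i'f}-e^{s\theta'f}\|\le2R\delta e^{(R+1)^2}$.

Hence
$$\|U_\xi-e^{\xi'f}\|\le4\delta e^{5R^2}\Psi(4R)^2\le e^{-R^2}/6,$$
while $\|e^{\xi'f}\|\le e^{R^2}$.

By (A.2), $0\le\langle AU_\xi,U_\zeta\rangle\le\langle U_\xi,U_\zeta\rangle$. Replacing $U_\xi,U_\zeta$ by the exponentials changes each inner product by at most $1/2$. Thus $-1/2\le\psi(\xi,\zeta)\le\mathrm Ee^{(\xi+\zeta)'f}+1$. The last expectation is at least one, because (2.3) implies $\mathrm Ef=0$. □

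For $\xi,\zeta,b\in\mathbb R^d$, put
$$D_{\xi,\zeta}(b)=\frac{d}{dw}\psi(\mathrm i\xi+wb,\ \mathrm i\zeta-wb)\Big|_{w=0}.$$
This is a matrix element of the commutator of $A$ with multiplication by $b'f$. Let $\kappa_A(\Omega)$ be the supremum of $|D_{\xi,\zeta}(b)|$ over $|\xi|,|\zeta|\le\Omega$ and $|b|=1$.

**Lemma 4.** *Fix $d$ and $\alpha$. Consider all factors satisfying (2.3) and all operators $0\preceq A\preceq\mathrm{Id}$ satisfying (A.4).*

*(a) For each $\Omega\ge1$, $\kappa_A(\Omega)\to0$ as $R\to\infty$, uniformly over these factors and operators.*

*(b) If $|f|\le1$ and $1\le\Omega\le R/8$, then $\kappa_A(\Omega)\le C\alpha^{-2}(\Omega/R)^{1/3}$ with an absolute constant $C$.*

*Proof.* The map $b\mapsto D_{\xi,\zeta}(b)$ is linear. A unit vector $b$ equals $(4/\alpha)\big((\theta_0+\alpha b/4)-\theta_0\big)$, and the direction of $\theta_0+\alpha b/4$ is within $\alpha/2$ of $\theta_0$. At the cost of a factor $9/\alpha$, it therefore suffices to bound $D_{\xi,\zeta}(\theta)$ for unit $\theta$ with $|\theta-\theta_0|\le\alpha/2$. Set
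$$H(s,w)=\psi(s\xi/\Omega+w\theta,\ s\zeta/\Omega-w\theta),$$
so that $D_{\xi,\zeta}(\theta)=\partial_wH(\mathrm i\Omega,0)$.

Suppose $s,w$ are real, $|w|\ge4|s|/\alpha$ and $|s|+|w|\le R$. Then both arguments of $\psi$ belong to the set in (A.4), and so
$$|H(s,w)|\le2\,\mathrm Ee^{s(\xi+\zeta)'f/\Omega}.\tag{A.5}$$
The right side does not depend on $w$.

(a) We use the following form of Hardy's principle: an entire function $F$ with $|F(w)|\le Ce^{4(\operatorname{Re}w)^2}$ everywhere and $|F|\le C$ on $\mathbb R$ is constant.

To see this, consider $F(w)e^{\mathrm i\varepsilon w^2}$ in the first quadrant. Its modulus is at most $C$ on the real axis and wherever $2\operatorname{Re}w\le\varepsilon\operatorname{Im}w$. The remaining sector has opening less than $\pi/2$, and the function has order at most two. The Phragmén–Lindelöf theorem (see Ransford [18]) gives the same bound there. Let $\varepsilon\downarrow0$, treat the other quadrants by reflection, and apply Liouville's theorem.

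If (a) fails, there are functions $H_j$ as above, with $R_j\to\infty$ and $|\partial_wH_j(\mathrm i\Omega,0)|$ bounded away from zero. By (A.3),
$$|H_j(s,w)|\le\exp\big(4(\operatorname{Re}s)^2+4(\operatorname{Re}w)^2\big).$$
By Montel's theorem, a subsequence converges locally uniformly on $\mathbb C^2$ to an entire function $H$ with the same bound. For real $s$, (A.5) gives $|H(s,w)|\le2e^{2s^2}$ for all real $w$ with $|w|\ge4|s|/\alpha$. So $H(s,\cdot)$ is bounded on $\mathbb R$, and hence constant. The entire function $\partial_wH(\cdot,0)$ then vanishes on $\mathbb R$, and so also at $\mathrm i\Omega$. This is a contradiction.

(b) We use the two-constants theorem [18] in the following form. Consider a half disc ($\nu=1$) or quarter disc ($\nu=2$) of radius $r$ centered at zero. Suppose an entire function satisfies $\log|F|\le m_0$ on the straight sides and $\log|F|\le m_0+m_1$ on the arc, with $m_1\ge0$. Then inside,
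$$\log|F(w)|\le m_0+2m_1(|w|/r)^\nu.\tag{A.6}$$
Indeed, the harmonic measure of the arc in the upper unit half disc is $\frac2\pi\arg\frac{1+w}{1-w}\le2|w|$, and squaring maps a quarter disc to a half disc.

Put $\sigma=R^{1/3}\Omega^{2/3}$ and $W=R^{2/3}\Omega^{1/3}$. Then
$$\Omega\le\sigma\le W\le R/2,\qquad W^2=\sigma R,\qquad W\Omega=\sigma^2.$$
Since $|f|\le1$, we have $\log|H(s,w)|\le2|\operatorname{Re}s|+2|\operatorname{Re}w|$ everywhere. We apply (A.6) three times.

First fix real $s$ with $|s|\le\sigma$. The global bound and (A.5) give $\log|H|\le10\sigma/\alpha$ for $w\in[-R/2,R/2]$ and for imaginary $w$. On the four quarter discs of radius $R/2$ we may take $m_1=R$. For complex $|w|\le W$, this yields
$$\log|H(s,w)|\le10\sigma/\alpha+8W^2/R\le18\sigma/\alpha.$$

Next fix such a $w$, and use the upper half disc of radius $\sigma$ in the variable $s$, with $m_1=2W$. This yields
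$$\log|H(\mathrm i\Omega,w)|\le18\sigma/\alpha+4W\Omega/\sigma\le22\sigma/\alpha.$$

Finally, $|H(\mathrm i\Omega,w)|\le1$ for imaginary $w$. The right and left half discs of radius $W$ give
$$\log|H(\mathrm i\Omega,w)|\le44\sigma|w|/(\alpha W)\qquad\text{for }|w|\le W.$$
Cauchy's estimate on the circle of radius $\alpha W/(44\sigma)$ now gives
$$|\partial_wH(\mathrm i\Omega,0)|\le44e\,\sigma/(\alpha W)=(44e/\alpha)(\Omega/R)^{1/3}.\qquad\square$$

**Lemma 5.** *Let $0\preceq A\preceq\mathrm{Id}$, and let $\phi:\mathbb R^d\to[0,\infty)$ be 1-Lipschitz. For every $T\ge1$ and every integer $N\ge1$,*
$$\langle A\phi(f),1\rangle\ge-C\Big(\|(|f|-T)^+\|+TN^{-1/2}+N^{d+1}\kappa_A(4dN)\Big),$$
*where $C$ depends only on $d$.*

*Proof.* Subtract from $\phi$ its minimum on $[-T,T]^d$. This does not increase the left side, because $\langle A1,1\rangle\ge0$. Extend the resulting function from the cube by reflections, to a 1-Lipschitz function $\phi_1$ of period $4T$ in each variable. Then $0\le\phi_1\le CT$, and passing to $\phi_1$ changes the left side by at most $2\|(|f|-T)^+\|$.

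The function $\sqrt{\phi_1}$ is Hölder continuous with exponent $1/2$ and constant one. Let $P$ be its Fejér mean of degree $N$ in each variable. Then $P$ is real, $|P|\le C\sqrt T$, and $|P-\sqrt{\phi_1}|\le C\sqrt{T/N}$. Hence $|P^2-\phi_1|\le CTN^{-1/2}$.

Write $P(f)=\sum_jc_je^{\mathrm i\xi_j'f}$. There are $(2N+1)^d$ frequencies, each with $|\xi_j|\le2dN/T$. By Parseval's identity, $(\sum_j|c_j|)^2\le CTN^d$.

Differentiating $\psi(\mathrm i(\xi_j+\tau\xi_l),\mathrm i(1-\tau)\xi_l)$ in $\tau\in[0,1]$ gives
$$|\psi(\mathrm i(\xi_j+\xi_l),0)-\psi(\mathrm i\xi_j,\mathrm i\xi_l)|\le(2dN/T)\,\kappa_A(4dN).$$
Summing with coefficients $c_jc_l$, we obtain
$$|\langle AP(f)^2,1\rangle-\langle AP(f),P(f)\rangle|\le CN^{d+1}\kappa_A(4dN).$$
The second inner product is nonnegative, which proves the claim. □

**Proof of Theorem 2.1:** By Lemma 1 with $X=g(f)$, it suffices to show that $\langle A\phi(f),1\rangle\ge-\omega(\delta)$ for all admissible $A$ and all nonnegative 1-Lipschitz $\phi$. Comparison with the constant $\phi(0)$ always gives the lower bound $-\sqrt d$. So only small $\delta$ matter.

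Let $R(\delta)$ be the largest integer allowed in Lemma 3. It tends to infinity as $\delta\to0$. In Lemma 5, the first term is uniformly small for large $T$, by (2.3). Given $T$, the second is small for large $N$. Given $N$, the third is uniformly small for small $\delta$, by Lemma 4(a). This proves the first assertion.

Under the additional assumptions, $R=R(\delta)$ is at least a constant times $\sqrt{\log(1/\delta)}$. Take $T=1$ and $N=\lfloor R^{2/(6d+11)}\rfloor$. For small $\delta$ we have $4dN\le R/8$. Lemmas 4(b) and 5 then bound the error by
$$C\big(N^{-1/2}+N^{d+4/3}R^{-1/3}\big)\le CR^{-1/(6d+11)}.\qquad\square$$

**Proof of Theorem 2.2:** Fix $\delta$ and take a finite $\delta/2$-net of $\Theta$. Each net point has infinitely many $\beta_i$ within $\delta/2$. So for large $n$ the market is $\delta$-anchored and $\eta_n\le\delta^4$.

We claim that the family $\{\mathrm E(z_i\mid f)\}$ is totally bounded in $L^2$. By uniform integrability, it suffices to prove this for the truncations
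$$-T+\int_{-T}^T1_{\{z_i>s\}}\,ds.$$
Given $\epsilon_i$, the event $\{z_i>s\}$ is trivial or says that $f$ lies in a half-space. Half-spaces form a Vapnik–Chervonenkis class, so their indicators are totally bounded in $L^2$ of any probability measure (see Dudley [4]). Their closed convex hull is then totally bounded too, which proves the claim.

Lipschitz functions are dense in $L^2$ of the distribution of $f$. So for each $\varepsilon>0$ there are $L$ and $L$-Lipschitz functions $g_i$ with $\|\mathrm E(z_i\mid f)-g_i(f)\|\le\varepsilon$ for all $i$.

Apply (2.5) with $g=c+\sum_iy_ig_i$. Since the returns are independent given $f$, the gap is at most
$$2(a_1-a_K)\Big((L\omega(\delta)+\varepsilon)|y|_1+|y|\sup_i\|z_i\|\Big).$$
Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. □

**Proof of Theorem 2.3:** Constants depend only on $\Lambda$. Let $I$ be the group, and put $F=\theta'f$ and $F_i=\beta_i'f$. These lie in $[-1,1]$, and $|F_i-F|\le\delta$. By Lemma 1, it suffices to show that
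$$\langle A\phi(F),1\rangle\ge-C\delta\tag{A.7}$$
for admissible $A$ and monotone 1-Lipschitz $\phi\ge0$. By reflection, assume $\phi$ is nondecreasing.

*Step 1: One-sided deconvolution.* Absorbing a constant in $h_i$, assume that $-\epsilon_i$ has density $k$ supported on $[0,l]$, where $l\ge1/\Lambda$. Then $X_i=F_i+\epsilon_i\le F_i$.

Let $\mathsf d_s$ denote the unit mass at $s$. The distributional derivative of $k$ is $k(0)(\mathsf d_0-\nu)$, where $|\nu|$ is at most $\Lambda^2$ times the sum of $\mathsf d_l$ and Lebesgue measure on $[0,l]$. Choose $\lambda=\lambda(\Lambda)$ with $\int e^{-\lambda s}d|\nu|\le1/2$.

The series $k(0)^{-1}\sum_{j\ge0}\nu^{*j}$ converges in this weighted norm and is a convolution inverse of $k'$. Its restriction $\mu_i$ to $[0,2]$ has total variation at most $C$, and $\mu_i*k=1$ almost everywhere on $[0,2]$. So for every smooth $P$ vanishing on $(-\infty,-1]$,
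$$\mathrm E\big((\mu_i*P')(X_i)\mid f\big)=P(F_i).\tag{A.8}$$

*Step 2: Approximate indicators.* Fix a smooth nondecreasing function $S$ equal to zero on $(-\infty,2]$ and to one on $[3,\infty)$. For $t\in[-1,1]$, put
$$P_t(s)=S((s-t)/\delta),\qquad\varphi_{i,t}=\mu_i*P_t',\qquad U_t=|I|^{-1}\sum_{i\in I}\varphi_{i,t}(X_i).$$
The function $\varphi_{i,t}$ vanishes on $(-\infty,t+2\delta]$. Its total variation and $\int\varphi_{i,t}^2$ are both at most $C/\delta$.

Given $f$, the $X_i$ are independent with bounded densities, so $U_t$ has conditional variance at most $C\delta$. By (A.8), its conditional mean lies in $[0,1]$ and equals $1_{\{F>t\}}$ unless $|F-t|\le4\delta$. Thus
$$\|U_t-1_{\{F>t\}}\|^2\le Cr_t,\qquad r_t=\delta+\mathbb P_0(|F-t|\le4\delta).$$

Replace each $\varphi_{i,t}(X_i)$ by its interpolant from Lemma 2, and delete the first hat with a nonzero coefficient, if there is one. Call the resulting average $\bar U_t$. Since $z_i$ has no atoms, the deleted hat is nonzero with probability at most $2\delta^4$. Hence $\|\bar U_t-U_t\|\le C\delta$. Each remaining hat with a nonzero coefficient vanishes unless $X_i>t+2\delta$, and therefore unless $F>t$.

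The reflected construction gives a combination $\bar V_t$ of hats that vanish unless $F<t$, with $\|\bar V_t-1_{\{F<t\}}\|^2\le Cr_t$.

*Step 3: The zero entries of $M$.* A hat in $\bar U_t$ and a hat in $\bar V_t$ have product zero almost surely. By (A.2), $\langle A\bar U_t,\bar V_t\rangle=0$, whatever the signs of the coefficients. Put $Z_t=1-\bar U_t-\bar V_t$. Completing the square gives
$$\langle A\bar U_t,1\rangle=\langle A\bar U_t,\bar U_t+Z_t\rangle\ge-\tfrac14\langle AZ_t,Z_t\rangle\ge-Cr_t.$$
So $\langle AU_t,1\rangle\ge-Cr_t$ as well. Since $\int_{-1}^1r_t\,dt\le10\delta$, the variable $U=\int_{-1}^1\phi'(t)U_t\,dt$ satisfies $\langle AU,1\rangle\ge-C\delta$.

Now $U$ is the average of the variables $(\mu_i*P')(X_i)$, where $P=\int_{-1}^1\phi'(t)P_t\,dt$. Since $0\le P'\le1$, these variables are bounded by $C$. The conditional variance of $U$ is therefore at most $C\delta^2$. By (A.8), its conditional mean is within $C\delta$ of $\phi(F)-\phi(-1)$. As $\phi(-1)\langle A1,1\rangle\ge0$, we obtain (A.7). □

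**Proof of Proposition 2:** The error bounds do not change when the same constant $s$ is added to $x$ and to $g$. They therefore hold uniformly in $s$ and pass to the infima. □

**Proof of Theorem 3.1:** (a) We may take $c=0$. Consider any sequence of portfolios $y_n$ from $Y_n$ and any $\mathbb P_n\in\mathbb F_n$.

Apply Lemma 2 to the truncation of $z_i$ at $\pm T$. This gives a combination $\bar\varphi_i$ of hats, bounded everywhere by $T$, with
$$\|z_i-\bar\varphi_i\|\le\|(|z_i|-T)^+\|+2T\sqrt{\eta_n}.$$
The variable $z_i-\bar\varphi_i$ is linear in $v$, so it has the same second moment under $\mathbb P_n$. Since $|y_n|_1$ is bounded, the squares $(y_n'z)^2$ are uniformly integrable both under $\mathbb P_n$ and under $\mathbb P_0$. Every subsequence thus has a further subsequence along which the two distributions converge in $W_2$, say to those of $X$ and $X_0$.

These limits have the same first two moments. Theorem 2.2, applied to $u(x)=-(x-t)^+$, shows that
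$$\Gamma(t)=\mathrm E(X_0-t)^+-\mathrm E(X-t)^+\ge0\qquad\text{for all }t.$$
But $\int\Gamma(t)\,dt=\frac12(\mathrm EX_0^2-\mathrm EX^2)=0$. The continuous function $\Gamma$ therefore vanishes, and the two limits agree.

(b) Since $u$ is Lipschitz, part (a) and Theorem 2.2 give $\mathrm E_{\mathbb P}u(x)-\hat u_S(x)\to0$ uniformly over $\mathbb F_n$ and $Y_n$. The claim follows. □

**Proof of Proposition 3:** (a) Let $k$ be the odd function on $[-1,1]$ that equals $-1$ on $(0,0.3]\cup(0.9,1]$, equals $1$ on $(0.5,0.85]$, and vanishes elsewhere on $(0,1]$. Then $\mathrm E(k(f)\operatorname{sign}f)=-0.05$ and $\mathrm E(fk(f))>0.09$.

Put $S=\operatorname{sign}f+\tau k(f)$. For small $\tau>0$ we have $\mathrm ES=0$ and $\mathrm ES^2\le1$.

As $z_i\to\pm\infty$, $\mathrm E(k(f)\mid z_i)\to\mp1$. The variable $\mathrm E(\operatorname{sign}f\mid z_i)$ has the sign of $z_i$, and its modulus is bounded away from one on compact sets. So, after decreasing $\tau$, we also have $|\mathrm E(S\mid z_i)|\le1$. This choice does not depend on $n$ or on the knots.

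Let $q=\mathrm E(Sv)$. Each coordinate of $v$ is a nonnegative function of one return, so $\mathrm Ev\pm q\ge0$. The Cauchy–Schwarz inequality gives $qq'\preceq\operatorname{Cov}(v)$. In (A.1), take $w=\mathrm Ev\pm q$ with equal probabilities. Select the piece $x$ for the minus sign and the piece $0$ otherwise. Then
$$\hat u_C(\bar z)\le-\tfrac12\mathrm E(Sf)\le-\tfrac14-0.045\,\tau.$$

(b) Let $L=\lceil10\log n\rceil$. By linear algebra, there is a step function $k$ supported on $[-1/2,1/2]$, with $L+1$ equal steps and $\max|k|=1$, such that
$$\int k(t)t^je^{-t^2}dt=0\qquad\text{for }0\le j<L.$$
With $s=z_i+z_j$, put
$$r_{ij}=\mathrm E(k(f)\mid z_i,z_j)=\frac{\int k(t)e^{st-t^2}dt}{\int_{-1}^1e^{st-t^2}dt}.$$
The numerator has modulus at most $\sum_{l\ge L}(|s|/2)^l/l!\le(2/3)^Le^{3|s|/4}$. The denominator is at least $e^{3|s|/4}/(4e)$. So $|r_{ij}|\le4e\,n^{-4}$.

Let $r_0=\mathrm E(r_{ij}\mid f)$ and $r_i=\mathrm E(r_{ij}\mid f,z_i)-r_0$. Define
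$$Q=r_0+\sum_ir_i+\sum_{i<j}(r_{ij}-r_i-r_j-r_0).$$
Then $|Q|=O(n^{-2})$. Independence given $f$ yields $\mathrm E(Q\mid f,z_i,z_j)=r_{ij}$, and hence $\mathrm E(k(f)-Q\mid z_i,z_j)=0$. For large $n$, the densities $1\pm\frac12(k(f)-Q)$ relative to $\mathbb P_0$ thus define distributions $\mathbb P_\pm$ with the required bivariate marginals.

Put $\Phi(c)=\mathrm E(k(f)u(c+f))$. Uniformly in $|c|\le1/2$,
$$\mathrm E_{\mathbb P_\pm}u(c+\bar z)-\mathrm E_0u(c+\bar z)=\pm\tfrac12\Phi(c)+O(n^{-1/2}).$$
On some interval of length $1/(L+1)$, the function $\Phi$ is quadratic with $|\Phi''|=1/2$. Taking a second difference shows that $|\Phi(c)|\ge1/(32(L+1)^2)$ at some point of that interval. Choose this $c$ and the unfavorable sign. □

**Proof of Proposition 4:** Put $\bar\tau=(1+\gamma)/(1-\gamma)>1$. For every $\tau\in[-1,\bar\tau]$, the function
$$k_\tau(x)=\tfrac{1+\tau}2\,k(x-1)+\tfrac{1-\tau}2\,k(x+1)$$
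is a probability density with mean $\tau$ and finite variance.

Draw $\tau$ at random, and then draw the returns independently from $k_\tau$. The bivariate marginals depend only on $\mathrm E\tau$ and $\mathrm E\tau^2$, and $\bar z\to\tau$ in mean square. A fair sign $\tau$ gives $\mathbb P_0$.

For $\mathbb P$, let $\tau$ take the values $\bar\tau$ and $-1/\bar\tau$ with mean zero, so that again $\mathrm E\tau^2=1$. The limit of the expected utility is $-1$ under $\mathbb P_0$. Under $\mathbb P$ it is $-1-\mathrm E(\tau-1)^+<-1$. □
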